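\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Extremum Seeking for Antenna Pointing:\\ A Short Stability Proof and a Correction via Weighted Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the extremum seeking controller of Wang, Ashrafiuon, and Nersesov for a torque-actuated antenna with two axes. Their main result states that the optimal orientation is locally practically uniformly asymptotically stable whenever the azimuth gain is small enough. That statement is false in general, because a centrifugal torque is missing from their averaged system. We restore this torque and analyze the averaged system with a single weighted energy function. Under the original assumptions on the cost, this gives a short proof of the statement in exactly the cases in which it is true. For every smooth positive cost whose only critical point is a global minimizer, the same argument gives two further local results. The original controller reaches any prescribed accuracy if the azimuth gain, and then the dither period, are small enough. With one compensating torque, which requires the elevation angle and two moments of inertia, the original conclusion holds for all positive gains.
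\end{abstract}

\section{Introduction}

A directional antenna must be aligned with its source, whose direction is often unknown. The received power, however, can be measured at every instant. Pointing can therefore be treated as the real-time optimization of an unknown function of the orientation, which is the task of extremum seeking.

Extremum seeking loops are commonly analyzed by classical averaging \citep{krstic2000}, by Lie bracket approximation \citep{durr2013}, or by the symmetric product approximation of \citet{bullo2002}. The last method suits systems driven by forces and torques. \citet{suttner2021} developed it for a class of mechanical systems, and \citet{wang2026} gives a recent application to vehicles. Suttner observed that the averaged force consists of a descent term and a remainder. His energy-based stability theorem applies when the remainder is cancelled and the descent term is parallel to the Riemannian gradient of the cost.

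The closest work to ours is \citet{wang2025}, which applies the method to a two-degree-of-freedom antenna. There, the two components of the gradient are multiplied by different functions of the orientation, so the usual energy argument does not apply. The authors freeze these functions, build a strict Lyapunov function from a cross term and three auxiliary scalar functions, and then treat the averaged system as slowly varying. Their argument uses a separable cost, a global bound on its Hessian, the inverse of the least Hessian eigenvalue at the minimizer, and a small azimuth gain. We know of no other proof of their main result, Proposition~4 of that paper.

In this paper, we divide the kinetic energy of each control channel by the function that multiplies the gradient in that channel. The force terms then cancel exactly, and every error term is cubic in the velocity, so the damping dominates at low speed. Our contributions are the following. (i) This one computation replaces the frozen dynamics, the strict Lyapunov function, and the time-scale separation. It needs no separability, no condition on the Hessian, and no restriction on the positive gains. (ii) We show that the main result of \citet{wang2025} \emph{cannot be proved as stated}, since it fails for the example simulated in that paper. Under its assumptions, we prove it in every case in which it is true and disprove it in all others. (iii) For every cost allowed by those assumptions, we prove two repaired versions. In one, the azimuth gain is chosen after the required accuracy. In the other, a compensating torque that depends on the elevation angle is added, and the conclusion is unchanged.

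Several ingredients are standard. The change of variables is that of \citet{bullo2002}, and the compensating torque adapts the cancellation in \citet{suttner2021}. The use of a modified energy as a Lyapunov function is familiar from \citet{takegaki1981} and \citet{ortega2002}. We pass from the averaged system to the closed loop by sampling the energy at discrete times, following the ideas of \citet{aeyels1998} and \citet{moreau2000}. No result of \citet{wang2025} is used in our proofs.

Section~\ref{sec:problem} recalls the model and the stability notion. Section~\ref{sec:main} derives the averaged system and proves the results. Section~\ref{sec:example} computes the pointing offset in an example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement and Preliminaries}\label{sec:problem}

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm, $e_1,e_2$ for the standard basis of $\mathbb{R}^2$, and $\partial_i$ for $\partial/\partial\theta_i$. Gradients are column vectors. The components of a vector in $\mathbb{R}^3$ carry the subscripts $x,y,z$.

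\subsection{Model of the Antenna}

We use the model of \citet{wang2025},
\begin{equation}\label{eq:model}
\dot\theta=J(\theta)\omega,\qquad I\dot\omega+C(\omega)\omega+D\omega=J(\theta)^\top\tau .
\end{equation}
Here $\theta\in\mathbb{R}^2$ consists of the elevation $\theta_1$ and the azimuth $\theta_2$, $\omega\in\mathbb{R}^3$ is the body angular velocity, and $\tau\in\mathbb{R}^2$ is the control torque. The matrices $I=\operatorname{diag}\{I_x,I_y,I_z\}$ and $D=\operatorname{diag}\{d_x,d_y,d_z\}$ are positive definite, and
\begin{equation}\label{eq:JC}
J(\theta)=\begin{bmatrix}0&1&0\\-\sin\theta_1&0&\cos\theta_1\end{bmatrix},\qquad
C(\omega)\omega=\begin{bmatrix}(I_z-I_y)\omega_y\omega_z\\(I_x-I_z)\omega_x\omega_z\\(I_y-I_x)\omega_x\omega_y\end{bmatrix}.
\end{equation}
Note that $|J\omega|\le|\omega|$, $\omega^\top C(\omega)\omega=0$, and $JI^{-1}J^\top=\operatorname{diag}\{I_y^{-1},r(\theta_1)\}$, where
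\begin{equation}\label{eq:r}
r(\theta_1):=\frac{\sin^2\theta_1}{I_x}+\frac{\cos^2\theta_1}{I_z},\qquad
r'(\theta_1)=\Big(\frac1{I_x}-\frac1{I_z}\Big)\sin2\theta_1 .
\end{equation}

\subsection{Problem Statement}

The goal is to minimize an unknown cost $h(\theta)$, whose value is measured in real time. The following assumptions are those of \citet{wang2025}.

\begin{assumption}\label{as:1}
The function $h:\mathbb{R}^2\to(0,\infty)$ is smooth and attains its global minimum at a point $\theta_*=(\theta_{1*},\theta_{2*})$, which is its only critical point.
\end{assumption}

\begin{assumption}\label{as:2}
The cost is separable: $h(\theta)=h_1(\theta_1)+h_2(\theta_2)$.
\end{assumption}

\begin{assumption}\label{as:3}
The Hessian of $h$ is bounded on $\mathbb{R}^2$.
\end{assumption}

Throughout, $h$ is smooth and positive, and any further assumption is stated where it is needed. Assumption~\ref{as:2} enters only in Proposition~\ref{prop:main}(c), and Assumption~\ref{as:3} is never used.

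\subsection{Practical Stability}

Let $f(s,x)$ be $T$-periodic in $s$, with $f$ and $\partial f/\partial x$ continuous on $\mathbb{R}\times\mathbb{R}^n$. Consider the system
\begin{equation}\label{eq:fast}
\dot x=f(t/\varepsilon,x)
\end{equation}
and its average
\begin{equation}\label{eq:mean}
\dot{\bar x}=\bar f(\bar x),\qquad \bar f(x):=\frac1T\int_0^Tf(s,x)\,{\rm d}s .
\end{equation}
Our stability notion is the one used in \citet{wang2025}; see also \citet{moreau2000} and \citet{durr2013}.

\begin{definition}\label{def:1}
A point $x_*$ is \emph{practically uniformly stable} for \eqref{eq:fast} if for each $c>0$ there are $c',\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $t_0\in\mathbb{R}$,
\begin{equation}\label{eq:stab}
|x(t_0)-x_*|\le c'\implies |x(t)-x_*|\le c\quad\text{for } t\ge t_0 .
\end{equation}
It is \emph{locally practically uniformly asymptotically stable} (LPUAS) if, in addition, it has a bounded neighborhood $S$ with the following property. For each $c>0$ there are $t_1,R,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $t_0\in\mathbb{R}$,
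\begin{equation}\label{eq:attr}
x(t_0)\in S\implies |x(t)-x_*|\le
\begin{cases}R&\text{for } t\ge t_0,\\ c&\text{for } t\ge t_0+t_1.\end{cases}
\end{equation}
\end{definition}

We need only the classical averaging estimate on bounded time intervals \citep[see, e.g.,][Section~10.4]{khalil2002}. We include its proof.

\begin{prop}\label{prop:avg}
For every compact $K\subset\mathbb{R}^n$ and all $t_1,\delta>0$, there is $\varepsilon_0>0$ with the following property. If $\varepsilon\in(0,\varepsilon_0]$, $t_0\in\mathbb{R}$, and a solution $\bar x$ of \eqref{eq:mean} stays in $K$ on $[t_0,t_0+t_1]$, then the solution of \eqref{eq:fast} with $x(t_0)=\bar x(t_0)$ exists and satisfies $|x-\bar x|\le\delta$ on that interval. Consequently, every practically uniformly stable point of \eqref{eq:fast} is a Lyapunov stable equilibrium of \eqref{eq:mean}.
\end{prop}

\begin{proof}
The function $G(s,x):=\int_0^s[f(\sigma,x)-\bar f(x)]\,{\rm d}\sigma$ is periodic in $s$, and $y:=x-\varepsilon G(t/\varepsilon,x)$ satisfies $\dot y=\bar f(x)-\varepsilon\frac{\partial G}{\partial x}f$. While $x$ is within distance one of $K$, we thus have $y=x+O(\varepsilon)$ and $\dot y=\bar f(y)+O(\varepsilon)$, uniformly in $t_0$. Gronwall's inequality gives $x-\bar x=O(\varepsilon)$. For small $\varepsilon$, the solution $x$ therefore cannot reach that distance by time $t_0+t_1$, and the first claim follows.

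Letting $\varepsilon\to0$ now shows that \eqref{eq:stab} passes to the solutions of \eqref{eq:mean}. Since $c$ is arbitrary, the solution starting at $x_*$ is constant and stable.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Control Law}

Let $u_1,u_2$ be $T$-periodic, locally integrable signals with zero mean. Assume that their zero-mean antiderivatives $U_1,U_2$ are such that $U_1^2$ and $U_2^2$ have mean $1/2$, while $U_1U_2$ has mean zero. The controller of \citet{wang2025} is
\begin{equation}\label{eq:law}
\tau_i=\frac{k_i}{\varepsilon}u_i\Big(\frac t\varepsilon\Big)h(\theta),\qquad i=1,2,
\end{equation}
with $k_1,k_2,\varepsilon>0$. As in that paper, stability always refers to the variables $x=(\theta,v)$, where
\begin{equation}\label{eq:var}
v:=\omega-\sum_{i=1}^2U_i\Big(\frac t\varepsilon\Big)Y_i(\theta),\qquad Y_i:=k_ih\,I^{-1}J^\top e_i .
\end{equation}
Under Assumptions~\ref{as:1}--\ref{as:3}, \citet[Proposition~4]{wang2025} assert the following for every $k_1>0$:
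\begin{equation}\label{eq:P}
(\theta_*,0)\text{ is LPUAS for all sufficiently small }k_2>0. \tag{P}
\end{equation}
Their statement begins with an additional quantifier over $\varepsilon$. This has no effect, because Definition~\ref{def:1} concerns the whole family of systems and already quantifies over $\varepsilon$.

We also consider the \emph{compensated law}
\begin{equation}\label{eq:comp}
\tau_1=\frac{k_1}{\varepsilon}u_1\Big(\frac t\varepsilon\Big)h(\theta)+\frac{k_2^2}{4}r'(\theta_1)h(\theta)^2,\qquad
\tau_2=\frac{k_2}{\varepsilon}u_2\Big(\frac t\varepsilon\Big)h(\theta).
\end{equation}
Unlike \eqref{eq:law}, it requires a measurement of $\theta_1$ and the values of $I_x$ and $I_z$.

\subsection{Averaging Analysis}

Put $Z:=\sum_iU_i(t/\varepsilon)Y_i(\theta)$. Substituting $\omega=v+Z$ into \eqref{eq:model} and \eqref{eq:law} removes the terms of order $1/\varepsilon$ and leaves
\begin{equation*}
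\dot\theta=J(v+Z),\qquad
I\dot v=-C(v+Z)(v+Z)-D(v+Z)-I\frac{\partial Z}{\partial\theta}J(v+Z).
\end{equation*}
This system has the form \eqref{eq:fast}. Its right-hand side is quadratic in $(U_1,U_2)$, so its average, written without bars, is
\begin{equation}\label{eq:avg0}
\dot\theta=Jv,\qquad
I\dot v+C(v)v+Dv=-\frac12\sum_{i=1}^2\Big[I\frac{\partial Y_i}{\partial\theta}JY_i+C(Y_i)Y_i\Big].
\end{equation}
Let $\lambda_1:=k_1^2/I_y$ and $\lambda_2:=k_2^2r(\theta_1)$. Then $k_iJY_i=\lambda_ihe_i$. Since $J^\top e_i$ does not depend on $\theta_i$, we get
\begin{equation*}
I\frac{\partial Y_i}{\partial\theta}JY_i=\lambda_ih\,\partial_ih\;J^\top e_i .
\end{equation*}
Next, $Y_1=k_1h\,(0,I_y^{-1},0)^\top$ and $Y_2=k_2h\,(-I_x^{-1}\sin\theta_1,\,0,\,I_z^{-1}\cos\theta_1)^\top$. Hence \eqref{eq:JC} and \eqref{eq:r} give
\begin{equation}\label{eq:centrifugal}
C(Y_1)Y_1=0,\qquad C(Y_2)Y_2=\tfrac12k_2^2h^2r'(\theta_1)\,J^\top e_1 .
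\end{equation}
Collecting these terms yields the \emph{averaged system}
\begin{equation}\label{eq:avg}
\dot\theta=Jv,\qquad I\dot v+C(v)v+Dv=-J^\top M\nabla\Phi,
\end{equation}
where $M:=\operatorname{diag}\{m_1,m_2\}$ and
\begin{equation}\label{eq:Phi}
m_i:=\tfrac12\lambda_ih^2>0,\qquad \Phi(\theta):=\log h(\theta)+\kappa\,r(\theta_1),\qquad \kappa:=\frac{I_yk_2^2}{2k_1^2}.
\end{equation}
The additional torque in \eqref{eq:comp} cancels the contribution of \eqref{eq:centrifugal}. For the compensated law, the averaged system is therefore \eqref{eq:avg} with $\kappa$ replaced by $0$, that is, with $\Phi=\log h$.

\begin{remark}\label{rmk:missing}
The coordinate formula for the symmetric product in \citet[eq.~(15)]{wang2025} omits the contribution of $C$. As a result, the averaged system in their eq.~(19) is \eqref{eq:avg} with $\kappa=0$. The omitted term \eqref{eq:centrifugal} comes from the centrifugal torque that the azimuth dither exerts about the elevation axis. That torque is quadratic in the dither velocity, so it does not average out.
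\end{remark}

\subsection{Stability Analysis}

Propositions~\ref{prop:energy}--\ref{prop:min} apply to both control laws, each with its own $\Phi$. The first torque acts only on $v_y$, and the second only on $v_x$ and $v_z$. Thus the matrix $W:=\operatorname{diag}\{m_2^{-1},m_1^{-1},m_2^{-1}\}$ satisfies
\begin{equation}\label{eq:key}
WJ^\top M=J^\top .
\end{equation}
Given a closed disc $B\subset\mathbb{R}^2$, we define the weighted energy
\begin{equation}\label{eq:V}
V:=\Psi+E,\qquad \Psi:=\Phi-\min_B\Phi,\qquad
E:=\frac12v^\top WIv=\frac{I_yv_y^2}{2m_1}+\frac{I_xv_x^2+I_zv_z^2}{2m_2}.
\end{equation}

\begin{prop}\label{prop:energy}
Let $k_1,k_2>0$ and $\alpha:=\min_jd_j/I_j$. There is $\ell_B>0$ such that, along \eqref{eq:avg},
\begin{equation}\label{eq:decay}
\dot V\le-\alpha E\qquad\text{whenever }\theta\in B\text{ and }E\le\ell_B .
\end{equation}
For fixed $k_1$, one value of $\ell_B$ serves for all $k_2\in(0,1]$.
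\end{prop}

\begin{proof}
By \eqref{eq:key}, the force contributes $-v^\top J^\top\nabla\Phi=-\dot\Psi$ to $\dot E$. Hence
\begin{equation*}
\dot V=-v^\top WDv+\tfrac12v^\top\dot WIv-v^\top WC(v)v .
\end{equation*}
The first term is at most $-2\alpha E$. The second is at most $\max_i|\nabla\log m_i|\,|v|E$. For the third, $v^\top C(v)v=0$ gives
\begin{equation*}
v^\top WC(v)v=\Big(\frac{m_2}{m_1}-1\Big)(I_x-I_z)\,v_y\,\frac{v_xv_z}{m_2},
\qquad\text{where}\quad \frac{|v_xv_z|}{m_2}\le\frac{E}{\sqrt{I_xI_z}} .
\end{equation*}
The functions $\nabla\log m_i$, $m_2/m_1$, and $m_i$ are bounded on $B$, and for fixed $k_1$ the bounds are uniform in $k_2\in(0,1]$. So there are $\beta,\gamma>0$, with the same uniformity, such that for $\theta\in B$,
\begin{equation}\label{eq:gamma}
\dot V\le-(2\alpha-\beta|v|)E,\qquad |v|^2\le\gamma E .
\end{equation}
Take $\ell_B:=\alpha^2/(\beta^2\gamma)$.
\end{proof}

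\begin{remark}
Proposition~\ref{prop:energy} replaces the entire Lyapunov analysis in \citet[Section~3.3]{wang2025}. Indeed, for $\kappa=0$ and under Assumption~\ref{as:1}, inequality \eqref{eq:decay} and LaSalle's principle show that $(\theta_*,0)$ is asymptotically stable for their averaged system, for all positive gains. That paper then cites a theorem that transfers stability to the closed loop. We prove the transfer directly, in a form that also allows several critical points.
\end{remark}

For $a>0$, let $\Omega_a$ be the compact set $\{(\theta,v)\in B\times\mathbb{R}^3:V\le a\}$.

\begin{prop}\label{prop:trap}
Fix $k_1,k_2>0$ and $0<2\eta\le\ell<\ell_B$. Suppose that $\Psi>\ell$ on $\partial B$, and that $\Psi<\eta$ at every critical point of $\Phi$ in $B$. Then there are $t_1,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $t_0\in\mathbb{R}$, the closed-loop solutions have the following properties.
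\begin{enumerate}[label=(\roman*)]
\item If $x(t_0)\in\Omega_\eta$, then $x(t)\in\Omega_{2\eta}$ for $t\ge t_0$.
\item If $x(t_0)\in\Omega_\ell$, then $x(t)\in\Omega_{2\ell}$ for $t\ge t_0$, and $x(t)\in\Omega_{2\eta}$ for $t\ge t_0+t_1$.
\end{enumerate}
\end{prop}

\begin{proof}
Inequality \eqref{eq:decay} holds on a neighborhood of $\Omega_\ell$, so this set is forward invariant for \eqref{eq:avg}. If $V$ is constant over a time interval along an averaged solution in $\Omega_\ell$, then $v\equiv0$ there. This forces $\nabla\Phi(\theta)=0$ by \eqref{eq:avg}, and hence $V<\eta$. By compactness, there is thus $\delta\in(0,\eta/2]$ such that $V$ drops by at least $2\delta$ in unit time along every averaged solution starting in $\Omega_\ell\cap\{V\ge\eta\}$.

By Proposition~\ref{prop:avg}, we can choose $\varepsilon_0$ so that a closed-loop solution starting in $\Omega_\ell$ at any time satisfies $\theta\in B$ and $|V(x)-V(\bar x)|\le\delta$ for one unit of time. Here $\bar x$ is the averaged solution with the same initial value. Put $V_n:=V(x(t_0+n))$. If $x(t_0+n)\in\Omega_\ell$, then
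\begin{equation*}
V_{n+1}\le\max\{V_n-\delta,\ \eta+\delta\}\le\ell,
\end{equation*}
and $V(x(t))\le V_n+\delta$ on $[t_0+n,t_0+n+1]$. By induction, $x(t_0)\in\Omega_\ell$ implies
\begin{equation*}
V(x(t))\le\max\{V_0-(n-1)\delta,\ 2\eta\}
\end{equation*}
on that interval, for every $n\ge0$. Both claims follow, with $t_1:=\lceil\ell/\delta\rceil+1$.
\end{proof}

\begin{prop}\label{prop:min}
Let $k_1,k_2>0$. If $p$ is a local minimizer and an isolated critical point of $\Phi$, then $(p,0)$ is LPUAS. In particular, under Assumption~\ref{as:1} and the compensated law \eqref{eq:comp}, the point $(\theta_*,0)$ is LPUAS for all $k_1,k_2>0$.
\end{prop}

\begin{proof}
Take a disc $B$ centered at $p$, so small that $p$ minimizes $\Phi$ on a neighborhood of $B$ and is the only critical point in $B$. Then $\Psi(p)=0$ and $\Psi>0$ elsewhere on $B$. Fix $0<\ell<\min\{\ell_B,\min_{\partial B}\Psi\}$. Proposition~\ref{prop:trap} applies for every $\eta\in(0,\ell/2]$. The sets $\Omega_\eta$ are compact neighborhoods of $(p,0)$ that shrink to this point as $\eta\to0$. Hence (i) and (ii) give \eqref{eq:stab} and \eqref{eq:attr}, with $S=\Omega_\ell$. For the last claim, recall that $\Phi=\log h$ under \eqref{eq:comp}.
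\end{proof}

We now return to the original controller and state the main result. Part (a) is a version of \eqref{eq:P} in which the bound on $k_2$ may depend on the accuracy $c$. Parts (b) and (c) decide \eqref{eq:P} itself.

\begin{prop}\label{prop:main}
Consider the system \eqref{eq:model} with the control law \eqref{eq:law}, in the variables \eqref{eq:var}. Let Assumption~\ref{as:1} hold, fix $k_1>0$, and put $x_*:=(\theta_*,0)$.
\begin{enumerate}[label=(\alph*)]
\item There is $\rho>0$ with the following property. For each $c>0$ there is $\bar k_2>0$ such that, for each $k_2\in(0,\bar k_2]$, there are $c',t_1,R,\varepsilon_0>0$ for which \eqref{eq:stab} and \eqref{eq:attr} hold for all $\varepsilon\in(0,\varepsilon_0]$ and $t_0\in\mathbb{R}$, with
\[
S=\{(\theta,v):|\theta-\theta_*|\le\rho,\ |v|\le\rho k_2\}.
\]
\item If $r'(\theta_{1*})\ne0$, that is, if $(I_x-I_z)\sin2\theta_{1*}\ne0$, then $x_*$ is not practically uniformly stable for any $k_2>0$.
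\item If Assumption~\ref{as:2} also holds, then \eqref{eq:P} is true if and only if
\begin{equation}\label{eq:iff}
r'(\theta_{1*})=0\quad\text{and}\quad\big[\,r''(\theta_{1*})\ge0\ \text{ or }\ h_1''(\theta_{1*})>0\,\big].
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $B$ be the closed unit disc centered at $\theta_*$, and put $\Psi_0:=\log(h/h(\theta_*))$. Both $\Psi_0\ge0$ and $\nabla\Psi_0$ vanish only at $\theta_*$. By \eqref{eq:Phi}, $\Psi\to\Psi_0$ in $C^1(B)$ as $k_2\to0$.

Let $\ell_B$ and $\gamma$ be the constants of \eqref{eq:decay} and \eqref{eq:gamma} that serve for all $k_2\le1$, and fix $0<\ell<\min\{\ell_B,\min_{\partial B}\Psi_0\}$. For $\theta\in B$ and $k_2\le1$, the energy $E$ is at most a fixed multiple of $|v|^2/k_2^2$. We can therefore choose $\rho\in(0,1)$, independently of $k_2\le1$, so that $\Psi_0+E\le\ell/2$ on $S$.

Given $c$, choose $\eta\in(0,\ell/2]$ so that $\theta\in B$ and $\Psi_0+|v|^2/\gamma\le3\eta$ imply $|x-x_*|\le c$. For all sufficiently small $k_2$,
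\[
|\Psi-\Psi_0|<\eta/2\ \text{ on }B,\qquad \Psi>\ell\ \text{ on }\partial B,\qquad \nabla\Phi\ne0\ \text{ on }B\cap\{\Psi_0\ge\eta/2\}.
\]
Then Proposition~\ref{prop:trap} applies. Moreover, $S\subset\Omega_\ell$, the set $\Omega_\eta$ is a neighborhood of $x_*$, and $|x-x_*|\le c$ on $\Omega_{2\eta}$. This proves (a).

(b) We have $\nabla\Phi(\theta_*)=\kappa r'(\theta_{1*})e_1\ne0$. So $x_*$ is not an equilibrium of \eqref{eq:avg}, and the claim follows from Proposition~\ref{prop:avg}.

(c) By (b), we may assume $r'(\theta_{1*})=0$. Assumptions~\ref{as:1} and \ref{as:2} imply that $h_i'(\theta_i)$ has the sign of $\theta_i-\theta_{i*}$. Since $\partial_2\Phi=h_2'/h$, all critical points of $\Phi$ lie on the line $\theta_2=\theta_{2*}$, and $\Phi(\theta)\ge\varphi(\theta_1):=\Phi(\theta_1,\theta_{2*})$. On that line,
\[
\varphi'=\frac{h_1'}{h}+\kappa r',\qquad
\varphi''(\theta_{1*})=\frac{h_1''(\theta_{1*})}{h(\theta_*)}+\kappa r''(\theta_{1*}).
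\]
If $r''(\theta_{1*})\ge0$, then \eqref{eq:r} shows that either $r$ is constant or $r''(\theta_{1*})>0$, so $(\theta_1-\theta_{1*})r'(\theta_1)\ge0$ near $\theta_{1*}$. If $h_1''(\theta_{1*})>0$, then $\varphi''(\theta_{1*})>0$ for small $k_2$. In both cases, $\varphi'$ has the sign of $\theta_1-\theta_{1*}$ near $\theta_{1*}$. Thus $\theta_*$ is a local minimizer and an isolated critical point of $\Phi$, and Proposition~\ref{prop:min} gives \eqref{eq:P}.

In the remaining case, $r''(\theta_{1*})<0$ and $h_1''(\theta_{1*})=0$, so $\varphi''(\theta_{1*})<0$ for every $k_2>0$. The plane $\{\theta_2=\theta_{2*},\ v_x=v_z=0\}$ is invariant for \eqref{eq:avg}, and on it
\[
I_y\ddot\theta_1+d_y\dot\theta_1=-m_1\varphi'(\theta_1).
\]
The linearization at $\theta_{1*}$ has a positive eigenvalue. Hence $x_*$ is unstable for \eqref{eq:avg}, and \eqref{eq:P} fails by Proposition~\ref{prop:avg}.
\end{proof}

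\section{Numerical Example}\label{sec:example}

We evaluate the formulas above for the data simulated in \citet[Section~4]{wang2025}. These are $I_x=0.0833$, $I_y=0.3083$, $I_z=0.15$, and
\[
h(\theta)=\tfrac12\big(\theta_1-\tfrac\pi4\big)^2+\tfrac12\big(\theta_2-\tfrac\pi2\big)^2+0.2 .
\]
Assumptions~\ref{as:1}--\ref{as:3} hold, but $I_x\ne I_z$ and $\sin2\theta_{1*}=1$. By Proposition~\ref{prop:main}(b), the point $(\theta_*,0)$ is not practically uniformly stable under \eqref{eq:law} for any positive gains. This is an explicit counterexample to \eqref{eq:P}.

For the gains $k_1=0.2$ and $k_2=0.1$ used there, we have $\mu:=\kappa(I_x^{-1}-I_z^{-1})\approx0.2057$. The critical points of $\Phi$ are the points $p=(\pi/4+\xi,\pi/2)$ with
\[
\frac{\xi}{0.2+\xi^2/2}+\mu\cos2\xi=0 .
\]
On $[-0.042,-0.040]$, the left-hand side has a positive derivative and changes sign. Its root $\xi\approx-0.041$ gives a nondegenerate local minimizer $p$ of $\Phi$, so $(p,0)$ is LPUAS by Proposition~\ref{prop:min}. Nearby solutions thus retain an elevation error of about $2.4^\circ$ as $\varepsilon\to0$. An error of this size is easy to overlook in a plot whose initial errors exceed one radian. For $k_2=0.05$, the same equation gives $\xi\approx-0.010$, which illustrates Proposition~\ref{prop:main}(a).

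\section{Conclusion}\label{sec:conclusion}

In the high-frequency limit, the controller \eqref{eq:law} seeks a minimum of $\log h+\kappa r$, which in general differs from the minimum of $h$. One weighted energy function is enough for the local stability analysis. Under the assumptions of \citet{wang2025}, their main result holds exactly when \eqref{eq:iff} does. Under Assumption~\ref{as:1} alone, the pointing error can be made arbitrarily small by reducing first the azimuth gain and then $\varepsilon$. If the elevation angle and the inertias $I_x,I_z$ are available, the compensated law \eqref{eq:comp} recovers the original conclusion for all positive gains. Removing the offset without angle measurements is left for future work.

\end{document}
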